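\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newcommand{\A}{\bm A}
\newcommand{\B}{\bm B}
\newcommand{\C}{\bm C}
\newcommand{\bS}{\bm S}
\newcommand{\bP}{\bm P}
\newcommand{\bT}{\bm T}
\newcommand{\bc}{\bm c}
\newcommand{\bd}{\bm d}
\newcommand{\x}{\bm x}
\newcommand{\tY}{\underline{\bm Y}}
\newcommand{\Rb}{\mathbb R}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Recoverability Proof for Block-Term Hyperspectral
Super-Resolution via Matrix Pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of the recoverability theorems of Ding, Fu,
Huang, Wang, and Zhao for hyperspectral super-resolution (HSR). The theorems
state that a generic sum of multilinear rank-$(L,L,1)$ terms (the {\sf LL1}
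model) is determined by one spatially degraded copy and one spectrally
degraded copy. The original proofs quote De Lathauwer's uniqueness theorem for
the {\sf LL1} model, which in turn rests on Kruskal's permutation lemma. Here
uniqueness is proved from scratch. We restrict two competing decompositions to
a matrix pencil, and one double count pairs up their terms. The argument needs
no permutation lemma, no induction, and no eigendecomposition. Both theorems
are obtained at full strength. When the degradation is known, the required
number of hyperspectral pixels also drops from $LR$ to $R$, where $R$ is the
number of terms, and this number is optimal.
\end{abstract}

\section{Introduction}
A hyperspectral image (HSI) has many bands and few pixels, whereas a
multispectral image (MSI) has many pixels and few bands. Hyperspectral
super-resolution (HSR) seeks the super-resolution image (SRI) from which both
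were derived. There are usually far more unknowns than measurements, so the
first question about any model of the SRI is whether it makes the answer
unique.

Tensor models have given positive answers. Kanatsoulis {\it et al.}
\cite{KFSM} treated the canonical polyadic decomposition, and Pr\'evost
{\it et al.} \cite{PUCB} treated the Tucker decomposition. In 2020, Ding
{\it et al.} \cite{Ding} proved recoverability for the {\sf LL1} model, whose
factors describe the materials in the scene. Their Theorem~1 covers known
degradation operators, and their Theorem~2 allows the spatial operators to be
unknown. Later work has addressed endmember variability \cite{DingFu} and
unregistered images \cite{Song}.

The proofs in \cite{Ding} rely on three imported results: a lemma on linear
images of absolutely continuous distributions \cite{KFSM}, a rank lemma for
partitioned Khatri-Rao products \cite{DL1}, and the generic uniqueness theorem
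for the {\sf LL1} model \cite{DL2}. The last one holds nearly all of the
difficulty. It is a block version of Kruskal's theorem \cite{Kruskal}, whose
proof has been the subject of many simplification efforts.

Our goal is a complete proof that is short even with the uniqueness theorem
included. The idea is to let the {\it competing} decomposition select a
two-dimensional space of slab combinations, i.e., a matrix pencil, in which
few of its terms survive. A count shows that equally few of the {\it true}
terms survive. Their column spaces are then in direct sum, and the two
decompositions can be compared term by term.

\noindent
{\bf Contributions:} The paper offers the following.

\noindent
$\bullet$ {\bf A Direct Uniqueness Argument.} We prove {\sf LL1} uniqueness by
one chain of rank inequalities, one double count, and one intersection of
subspaces (Lemma~\ref{lem:unique}). The argument is the same for every $L$.
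For $L=1$ it gives Kruskal's theorem.

\noindent
$\bullet$ {\bf Self-Contained Recoverability.} We deduce both theorems of
\cite{Ding}. Beyond basic linear algebra, only two textbook facts are used.
One is Sylvester's inequality: if $\bm F$ and $\bm G$ each have $N$ columns,
then $\rank(\bm F\bm G^\top)\ge\rank\bm F+\rank\bm G-N$. The other is that the
zero set of a nonzero real polynomial has Lebesgue measure zero.

\noindent
$\bullet$ {\bf An Optimal Pixel Count.} For known degradation, we show that
$R$ hyperspectral pixels suffice, in place of the $LR$ required in
\cite{Ding}, and that fewer do not.

\smallskip
\noindent
{\bf Notation.} We write $\x$, $\bm X$, and $\underline{\bm X}$ for real
vectors, matrices, and third-order tensors, and $[R]=\{1,\ldots,R\}$. The
tensor $\bS\circ\bd$ has $t$-th slab $[\bd]_t\bS$. The column space of $\bS$
is $\col(\bS)$. A {\it plane} is a two-dimensional linear subspace.

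\section{Background}
We recall the model and then describe the known routes to its uniqueness.

\subsection{The {\sf LL1} Model}
An {\sf LL1} decomposition of an $I\times J\times K$ tensor has the form
\[
 \tY=\sum_{r=1}^R\bS_r\circ\bc_r,\qquad \bS_r=\A_r\B_r^\top,
\]
with $\A_r\in\Rb^{I\times L}$, $\B_r\in\Rb^{J\times L}$, and
$\C=[\bc_1,\ldots,\bc_R]\in\Rb^{K\times R}$. In a spectral image, $\bc_r$ is
the spectrum of a material and $\bS_r$ records where that material is found
\cite{Qian}. One may always reorder the terms, or rescale $(\bS_r,\bc_r)$ to
$(\lambda\bS_r,\bc_r/\lambda)$. Uniqueness up to these changes is usually
expressed through the quantity
\begin{align*}
 \kappa(I,J,K)={}&\min(\lfloor I/L\rfloor,R)+\min(\lfloor J/L\rfloor,R)\\
 &+\min(K,R).
\end{align*}
The result that \cite{Ding} quotes from \cite{DL2} gives generic uniqueness
when $IJ\ge L^2R$ and $\kappa(I,J,K)\ge 2R+2$.

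\subsection{Existing Uniqueness Proofs}
De Lathauwer's proof follows Kruskal's plan. It first identifies $\C$
\cite[Lemma 4.2]{DL2} (see also \cite[Theorem 1.8]{DD20}), and a second stage
identifies the matrices $\bS_r$. The first stage depends on the permutation
lemma, which recovers a family of vectors from hyperplane incidences by a
downward induction on dimension.

More proofs are available for $L=1$. Stegeman and Sidiropoulos \cite{SS} and
Landsberg \cite{Landsberg} streamlined the permutation lemma approach. Rhodes
\cite{Rhodes} replaced it by an induction on $R$ that combines simultaneous
diagonalization, projections in all three modes, and an exchange argument.
Lovitz and Petrov \cite{LP} derived a stronger criterion from a splitting
theorem. Algorithmic treatments were given by Domanov and De Lathauwer
\cite{DD14}, by Bhargava, Schulman, and Sivan \cite{BSS}, and by Sivan
\cite{Sivan}. Recently, Taveira Blomenhofer and Lovitz \cite{BL} gave a
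geometric proof. They find the irreducible components of a variety of low-rank
slab combinations, recover each factor from these by a downward induction, and
finally reconcile the permutations of the three factors.

\section{Recoverability via Matrix Pencils}
This section states the two recovery problems and the results. It also
explains how the proof relates to the works above.

\subsection{Problem Formulation}
The setting is that of \cite{Ding}. Let $\A_r\in\Rb^{I_M\times L}$,
$\B_r\in\Rb^{J_M\times L}$, $\bc_r\in\Rb^{K_H}$, and $\bS_r=\A_r\B_r^\top$ for
$r\in[R]$. The SRI, the HSI, and the MSI are
\begin{align}
 \tY_S&=\sum_{r=1}^R\bS_r\circ\bc_r,\label{eq:SRI}\\
 \tY_H&=\sum_{r=1}^R(\bP_1\bS_r\bP_2^\top)\circ\bc_r,\label{eq:HSI}\\
 \tY_M&=\sum_{r=1}^R\bS_r\circ\bP_M\bc_r.\label{eq:MSI}
\end{align}
Here $\bP_1\in\Rb^{I_H\times I_M}$, $\bP_2\in\Rb^{J_H\times J_M}$, and
$\bP_M\in\Rb^{K_M\times K_H}$ are fixed degradation matrices.

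If all three are known, one looks for matrices
$\bS_r^\star\in\Rb^{I_M\times J_M}$ of rank at most $L$ and vectors
$\bc_r^\star\in\Rb^{K_H}$ such that
\begin{equation}\label{eq:known}
\begin{aligned}
 \tY_H&=\sum_{r=1}^R(\bP_1\bS_r^\star\bP_2^\top)\circ\bc_r^\star,\\
 \tY_M&=\sum_{r=1}^R\bS_r^\star\circ\bP_M\bc_r^\star.
\end{aligned}
\end{equation}
The rank bound is equivalent to the parametrization
$\bS_r^\star=\A_r^\star(\B_r^\star)^\top$ used in \cite{Ding}. If $\bP_1$ and
$\bP_2$ are unknown, one introduces further unknowns
$\widetilde{\bS}_r^\star\in\Rb^{I_H\times J_H}$ of rank at most $L$ and
requires
\begin{equation}\label{eq:blind}
 \tY_H=\sum_{r=1}^R\widetilde{\bS}_r^\star\circ\bc_r^\star,\quad
 \tY_M=\sum_{r=1}^R\bS_r^\star\circ\bP_M\bc_r^\star.
\end{equation}
In neither problem is a solution assumed to be generic.

\subsection{Recoverability Analysis}
The main result concerns known degradation.

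\begin{theorem}\label{thm:known}
In \eqref{eq:SRI}--\eqref{eq:MSI}, let $\bP_1$, $\bP_2$, and $\bP_M$ have full
row rank, and let $(\{\A_r,\B_r\}_{r=1}^R,\C)$ have an absolutely continuous
joint distribution. Suppose that
\[
 I_HJ_H\ge R\quad\text{and}\quad\kappa(I_M,J_M,K_M)\ge 2R+2.
\]
Then, with probability one, every solution of \eqref{eq:known} satisfies
$\sum_{r=1}^R\bS_r^\star\circ\bc_r^\star=\tY_S$.
\end{theorem}

Appendix~\ref{app:known} contains the proof. The theorem implies
\cite[Theorem 1]{Ding}, which additionally assumes $I_HJ_H\ge LR$ and
$I_MJ_M\ge L^2R$. As in the proofs in \cite{Ding}, absolute continuity is
understood jointly; independently drawn factors are a special case. The same
tools settle the semi-blind problem.

\begin{theorem}\label{thm:blind}
Let the degradation matrices and the distribution of the factors be as in
Theorem~\ref{thm:known}. Suppose that
\[
 \kappa(I_H,J_H,K_M)\ge 2R+2.
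\]
Then, with probability one, every solution of \eqref{eq:blind} satisfies
$\sum_{r=1}^R\bS_r^\star\circ\bc_r^\star=\tY_S$.
\end{theorem}

Appendix~\ref{app:blind} contains the proof. This is \cite[Theorem 2]{Ding}
without the hypotheses $K_M\ge2$ and $I_HJ_H\ge L^2R$, both of which follow
from the condition on $\kappa$.

\begin{remark}
The bound $I_HJ_H\ge R$ in Theorem~\ref{thm:known} is necessary whenever
$K_M<K_H$. If it fails, there is $\bm z\ne\bm0$ with
$\sum_r z_r\bP_1\bS_r\bP_2^\top=\bm0$. Choose $\bm v\ne\bm0$ with
$\bP_M\bm v=\bm0$. Then $\bS_r^\star=\bS_r$ and $\bc_r^\star=\bc_r+z_r\bm v$
solve \eqref{eq:known}. The resulting image differs from $\tY_S$ by
$(\sum_r z_r\bS_r)\circ\bm v$. This is nonzero almost surely, because the
$\bS_r$ are linearly independent by Lemmas~\ref{lem:rank} and
\ref{lem:generic}.
\end{remark}

\begin{remark}
Several ingredients of the proof come from earlier work. Lemma~\ref{lem:rank}
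is the standard use of Sylvester's inequality in this subject
\cite{SS,DL2}. In the notation of Lemma~\ref{lem:unique}, Rhodes
\cite{Rhodes} also annihilates $k-2$ terms of the competing decomposition.
Domanov and De Lathauwer \cite{DD14} reduce to $k$ slabs and compute a
rank-one decomposition from two-slab subtensors with $R-k+2$ terms, which they
build from the true factor. Incidence counts like the one in Step~2 drive the
inductions in the permutation lemma and in \cite[Lemmas 3.1 and 3.2]{BL}. The
passage from uniqueness to recoverability follows the outline of \cite{Ding}.

What we have not found in earlier work is the following shortcut. A single
count, made on the pencil chosen by the competitor, shows that exactly $R-k+2$
true terms survive there, and this already identifies the matrices $\bS_r$.
No factor has to be reconstructed from its hyperplanes, which removes the
induction. The matrices are identified whole, which removes the stage that
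pairs their row and column factors.
\end{remark}

\begin{remark}
Lemma~\ref{lem:unique} is deterministic, and it remains true if one only
assumes that any $k$ columns of $\bm D$ are independent. Indeed, each
$k\times k$ minor in the first $k$ rows of $\bm Q\bm D$ is then a nonzero
polynomial in $\bm Q\in\Rb^{K\times K}$. Some invertible $\bm Q$ makes all of
them nonzero, and the lemma applies to $\bm Q\bd_r$ and $\bm Q\bd_r'$. For
$L=1$, this is Kruskal's theorem over $\Rb$.
\end{remark}

\section{Conclusion}
We gave self-contained proofs of the two {\sf LL1} recoverability theorems of
\cite{Ding}, including the uniqueness result on which they depend. A double
count on a matrix pencil takes the place of the permutation lemma. The proof
also shows that, given the condition on the MSI, the HSI needs only one pixel
per material when the degradation is known.

\begin{thebibliography}{99}
\bibitem{KFSM} C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and W.-K. Ma,
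``Hyperspectral super-resolution: A coupled tensor factorization approach,''
\emph{IEEE Trans. Signal Process.}, vol. 66, 2018.

\bibitem{PUCB} C. Pr\'evost, K. Usevich, P. Comon, and D. Brie,
``Hyperspectral super-resolution with coupled Tucker approximation:
Recoverability and SVD-based algorithms,'' \emph{IEEE Trans. Signal Process.},
vol. 68, 2020.

\bibitem{Ding} M. Ding, X. Fu, T.-Z. Huang, J. Wang, and X.-L. Zhao,
``Hyperspectral super-resolution via interpretable block-term tensor
modeling,'' arXiv:2006.10248, 2020.

\bibitem{DingFu} M. Ding and X. Fu, ``Rethinking coupled tensor analysis for
hyperspectral super-resolution: Recoverable modeling under endmember
variability,'' arXiv:2512.19489, 2025.

\bibitem{Song} J. Song, S. Shrestha, and X. Fu, ``Unregistered spectral image
fusion: Unmixing, adversarial learning, and recoverability,''
arXiv:2603.21510, 2026.

\bibitem{DL1} L. De Lathauwer, ``Decompositions of a higher-order tensor in
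block terms---Part I: Lemmas for partitioned matrices,'' \emph{SIAM J. Matrix
Anal. Appl.}, vol. 30, pp. 1022--1032, 2008.

\bibitem{DL2} L. De Lathauwer, ``Decompositions of a higher-order tensor in
block terms---Part II: Definitions and uniqueness,'' \emph{SIAM J. Matrix
Anal. Appl.}, vol. 30, pp. 1033--1066, 2008.

\bibitem{Kruskal} J. B. Kruskal, ``Three-way arrays: Rank and uniqueness of
trilinear decompositions, with application to arithmetic complexity and
statistics,'' \emph{Linear Algebra Appl.}, vol. 18, pp. 95--138, 1977.

\bibitem{Qian} Y. Qian, F. Xiong, S. Zeng, J. Zhou, and Y. Y. Tang,
``Matrix-vector nonnegative tensor factorization for blind unmixing of
hyperspectral imagery,'' \emph{IEEE Trans. Geosci. Remote Sens.}, vol. 55,
2017.

\bibitem{DD20} I. Domanov and L. De Lathauwer, ``On uniqueness and computation
of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms,''
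arXiv:1808.02423.

\bibitem{SS} A. Stegeman and N. D. Sidiropoulos, ``On Kruskal's uniqueness
condition for the Candecomp/Parafac decomposition,'' \emph{Linear Algebra
Appl.}, vol. 420, pp. 540--552, 2007.

\bibitem{Landsberg} J. M. Landsberg, ``Kruskal's theorem,'' arXiv:0902.0543,
2009.

\bibitem{Rhodes} J. A. Rhodes, ``A concise proof of Kruskal's theorem on
tensor decomposition,'' arXiv:0901.1796, 2009.

\bibitem{LP} B. Lovitz and F. Petrov, ``A generalization of Kruskal's theorem
on tensor decomposition,'' arXiv:2103.15633, 2021.

\bibitem{DD14} I. Domanov and L. De Lathauwer, ``Canonical polyadic
decomposition of third-order tensors: Reduction to generalized eigenvalue
decomposition,'' arXiv:1312.2848, 2013.

\bibitem{BSS} V. Bhargava, L. J. Schulman, and S. Sivan, ``An algorithmic
proof of Kruskal's tensor decomposition theorem,'' in \emph{Proc. ICALP},
LIPIcs vol. 374, art. 31, 2026.

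\bibitem{Sivan} S. Sivan, ``Polynomial-time tensor decomposition under the
Kruskal condition and the Lovitz--Petrov generalization,'' arXiv:2609.13693,
2026.

\bibitem{BL} A. Taveira Blomenhofer and B. Lovitz, ``Border rank=rank for
Kruskal tensors and a Kruskal's theorem for skew decompositions,''
arXiv:2608.21562, 2026.
\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:known}}\label{app:known}
We begin with a rank bound, the uniqueness lemma, and a genericity statement.

\begin{lemma}\label{lem:rank}
Let $\bS_r=\A_r\B_r^\top$ for $r\in[R]$, where $\A_r\in\Rb^{I\times L}$ and
$\B_r\in\Rb^{J\times L}$. Let $a,b\le R$. Suppose that any $a$ of the blocks
$\A_r$, placed side by side, have full column rank, and likewise any $b$ of
the blocks $\B_r$. If $\bm z\in\Rb^R$ has exactly $w$ nonzero entries, then
\[
 \rank\Big(\sum_{r=1}^R z_r\bS_r\Big)\ge L\min(w,\,a+b-R).
\]
In particular, the $\bS_r$ are linearly independent if $a+b>R$.
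\end{lemma}

\begin{IEEEproof}
The sum equals $\bm F\bm G^\top$, where $\bm F$ and $\bm G$ consist of the
blocks $z_r\A_r$ and $\B_r$ with $z_r\ne0$. By Sylvester's inequality, its
rank is at least $L$ times
\[
 \min(w,a)+\min(w,b)-w=\min(w,a,b,a+b-w).
\]
Each of $a$, $b$, and $a+b-w$ is at least $a+b-R$.
\end{IEEEproof}

\begin{lemma}\label{lem:unique}
Let $\A_r,\B_r,\bS_r,a,b$ be as in Lemma~\ref{lem:rank}. Let
$\bm D=[\bd_1,\ldots,\bd_R]\in\Rb^{K\times R}$ and $k\le\min(K,R)$. Suppose
that $a+b+k\ge2R+2$ and that all $k\times k$ minors in the first $k$ rows of
$\bm D$ are nonzero. If
\begin{equation}\label{eq:two}
 \sum_{r=1}^R\bS_r\circ\bd_r=\sum_{r=1}^R\bS_r'\circ\bd_r',
 \qquad\rank\bS_r'\le L,
\end{equation}
then, after reordering and rescaling the primed terms, $\bS_r'=\bS_r$ and
$\bd_r'=\bd_r$ for all $r$.
\end{lemma}

\begin{IEEEproof}
Put $n=R-k+2$, so that $2\le n\le a+b-R\le a\le R$. For $\x\in\Rb^k$, let
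$\ell_r(\x)=\sum_{t=1}^k[\x]_t[\bd_r]_t$, and define $\ell_r'$ from $\bd_r'$
in the same way. Combining the first $k$ slabs of \eqref{eq:two} gives
\begin{equation}\label{eq:T}
 \bT(\x):=\sum_{r=1}^R\ell_r(\x)\bS_r=\sum_{j=1}^R\ell_j'(\x)\bS_j'.
\end{equation}
Any $k$ of the forms $\ell_r$ are independent. Hence at most $k-1$ of them
vanish at a given nonzero point, and at most $k-2$ vanish on a given plane.

\smallskip
{\it Step 1: Choose a pencil.}
Fix any set $W\subseteq[R]$ of size $n$. The $k-2$ forms $\ell_j'$ with
$j\notin W$ vanish on a common plane $X\subseteq\Rb^k$. For each $i\in W$,
pick a nonzero $\x_i\in X$ with $\ell_i'(\x_i)=0$. Then
\[
 \bT(\x_i)=\sum_{j\in W\setminus\{i\}}\ell_j'(\x_i)\bS_j'.
\]
Let $w_i$ be the number of indices $r$ with $\ell_r(\x_i)\ne0$. Since
$w_i\ge R-(k-1)=n-1$, Lemma~\ref{lem:rank} gives
\begin{align*}
 (n-1)L&\le L\min(w_i,n)\le\rank\bT(\x_i)\\
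 &\le\dim\sum_{j\in W\setminus\{i\}}\col(\bS_j')\le(n-1)L.
\end{align*}
So equality holds throughout. For distinct $i,j\in W$, it follows that
\begin{gather}
 w_i=n-1,\label{eq:weight}\\
 \col(\bS_j')\subseteq\col(\bT(\x_i)),\label{eq:contain}\\
 \ell_j'(\x_i)\bS_j'\ne\bm0,\label{eq:nonzero}
\end{gather}
the last because $n-2$ terms cannot reach rank $(n-1)L$. Since
$\ell_j'(\x_j)=0\ne\ell_j'(\x_i)$, no two of the points $\x_i$ are
proportional.

\smallskip
{\it Step 2: Count the true terms on the pencil.}
Let $E$ be the set of $r$ for which $\ell_r$ is not identically zero on $X$.
Then $|E|\ge R-(k-2)=n$. For $r\in E$, the zeros of $\ell_r$ in $X$ form a
line through the origin, so $\ell_r$ vanishes at no more than one $\x_i$.
Counting the pairs $(r,i)$ with $\ell_r(\x_i)\ne0$ and using
\eqref{eq:weight}, we get
\[
 |E|(n-1)\le\sum_{i\in W}w_i=n(n-1).
\]
Thus $|E|=n$. By \eqref{eq:weight}, for each $i\in W$ there is exactly one
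$\pi(i)\in E$ with $\ell_{\pi(i)}(\x_i)=0$. No form indexed by $E$ vanishes at
two of the points, so $\pi:W\to E$ is a bijection.

\smallskip
{\it Step 3: Match the terms.}
Since $n\le a$, the spaces $\col(\A_r)$ with $r\in E$ are in direct sum. The
left sum in \eqref{eq:T} expresses $\bT(\x_i)$ using only the indices in
$E\setminus\{\pi(i)\}$. Hence \eqref{eq:contain} gives, for each $j\in W$,
\[
 \col(\bS_j')\subseteq
 \bigcap_{i\in W\setminus\{j\}}\ \bigoplus_{r\in E\setminus\{\pi(i)\}}
 \!\!\col(\A_r)=\col(\A_{\pi(j)}).
\]
For $\x\in X$, equation \eqref{eq:T} reads
\[
 \sum_{j\in W}\big(\ell_j'(\x)\bS_j'-\ell_{\pi(j)}(\x)\bS_{\pi(j)}\big)=\bm0.
\]
The $j$-th summand has its columns in $\col(\A_{\pi(j)})$, so every summand is
zero. Taking $\x=\x_i$ with $i\ne j$ and using \eqref{eq:nonzero}, we find
that $\bS_j'$ is a nonzero multiple of $\bS_{\pi(j)}$.

\smallskip
The $\bS_r$ are linearly independent by Lemma~\ref{lem:rank}, so $\pi(j)$
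depends only on $j$ and not on the choices made. Any two indices lie in a
common $W$, so $\pi$ is a permutation of $[R]$. Reorder and rescale so that
$\bS_r'=\bS_r$. Then \eqref{eq:two} becomes
$\sum_r\bS_r\circ(\bd_r-\bd_r')=\bm0$, and independence gives $\bd_r'=\bd_r$.
\end{IEEEproof}

\begin{lemma}\label{lem:generic}
Let the degradation matrices and the distribution of the factors be as in
Theorem~\ref{thm:known}. Write $\A=[\A_1,\ldots,\A_R]$ and
$\B=[\B_1,\ldots,\B_R]$. With probability one:
\begin{itemize}
\item[(i)] all minors of $\A$, $\B$, $\C$, $\bP_1\A$, $\bP_2\B$, and $\bP_M\C$
are nonzero;
\item[(ii)] if $I_HJ_H\ge R$, the $R$ matrices $\bP_1\bS_r\bP_2^\top$ are
linearly independent.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
The minors in (i) and the Gram determinant of the matrices in (ii) are
finitely many polynomials in $(\A,\B,\C)$. It suffices to show that each is
nonzero somewhere. By full row rank, $\bP_1\A$, $\bP_2\B$, and $\bP_M\C$ can
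take arbitrary values, which settles (i). For (ii), let $\bP_1\A_r$ and
$\bP_2\B_r$ have a standard basis vector as first column and zeros elsewhere.
Their product $\bP_1\bS_r\bP_2^\top$ then has a single nonzero entry. As
$I_HJ_H\ge R$, this entry can be put in a different position for each $r$.
\end{IEEEproof}

\medskip
We now prove Theorem~\ref{thm:known}. Fix factors that satisfy (i) and (ii),
and take any solution of \eqref{eq:known}. Let $a,b,k$ be the three summands
of $\kappa(I_M,J_M,K_M)$. By (i), Lemma~\ref{lem:unique} applies to $\tY_M$
with $\bm D=\bP_M\C$. Reordering and rescaling the solution changes neither
\eqref{eq:known} nor the reconstructed image, so we may assume that
$\bS_r^\star=\bS_r$ for all $r$. The equation for $\tY_H$ becomes
\[
 \sum_{r=1}^R(\bP_1\bS_r\bP_2^\top)\circ(\bc_r^\star-\bc_r)=\bm0.
\]
By (ii), $\bc_r^\star=\bc_r$ for all $r$. Hence
$\sum_r\bS_r^\star\circ\bc_r^\star=\tY_S$. \hfill$\blacksquare$

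\section{Proof of Theorem \ref{thm:blind}}\label{app:blind}
Fix factors that satisfy Lemma~\ref{lem:generic}(i), and take any solution of
\eqref{eq:blind}. Let $a,b,k$ be the three summands of
$\kappa(I_H,J_H,K_M)$. Since $a,b\le R$, we have $k\ge2$. Full row rank gives
$I_H\le I_M$, $J_H\le J_M$, and $K_M\le K_H$. Thus Lemma~\ref{lem:unique}
applies, with these $a,b,k$, both to $\tY_M$ with factors $(\A,\B,\bP_M\C)$
and to $\tY_H$ with factors $(\bP_1\A,\bP_2\B,\C)$.

Apply it first to $\tY_M$. After reordering and rescaling the solution, with
$\widetilde{\bS}_r^\star$ treated like $\bS_r^\star$, we have
\[
 \bS_r^\star=\bS_r,\qquad\bP_M\bc_r^\star=\bP_M\bc_r,\qquad r\in[R].
\]
Apply it next to $\tY_H$. For each $r$, it gives an index $s$ and a scalar
$\mu$ with $\bc_r^\star=\mu\bc_s$. Therefore $\bP_M\bc_r=\mu\bP_M\bc_s$. Any
two columns of $\bP_M\C$ are independent because $k\ge2$, so $s=r$ and
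$\mu=1$. Hence $\bc_r^\star=\bc_r$ for all $r$, and
$\sum_r\bS_r^\star\circ\bc_r^\star=\tY_S$. \hfill$\blacksquare$

\end{document}
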